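# On the number of equations violated by rounding in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many linear equations of a semidefinite optimization problem must be violated when a central solution is rounded to an exactly complementary pair. For linear optimization the answer is zero. Consider procedures which use a bounded number of arithmetic operations, comparisons, and symmetric eigenvalue decompositions. We show that for almost every semidefinite problem the answer is $n_{\mathcal B}n_{\mathcal N}$, the product of the dimensions in the optimal partition. A strongly polynomial procedure attains this number in rational arithmetic. Supplying the Cholesky factors of the central solution saves at most $n+2$ equations, where $n$ is the matrix size. We prove a weaker bound for procedures which may solve arbitrary univariate equations of degree at most $n$. It gives $(\frac12-o(1))n_{\mathcal B}n_{\mathcal N}$ violations at either end of Pataki's range when both dimensions are proportional to $n$. The proof also yields prime divisors of the algebraic degree of semidefinite optimization.

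## 1 Introduction

For linear optimization (LO), an interior solution with a small complementarity gap reveals the optimal partition. Two projections then produce an exact optimal solution in strongly polynomial time, see Ye [18], and Illés, Peng, Roos, and Terlaky [9] for linear complementarity problems. Thus, complementarity is enforced without giving up any linear equation.

Mohammad-Nezhad and Terlaky [11] carried this approach over to semidefinite optimization (SDO). They fix the eigenvectors of a central solution and solve two least squares problems. The resulting pair is exactly complementary, but every linear equation is allowed a small error. Some error is to be expected, since Nie, Ranestad, and Sturmfels [13] showed that an exact solution usually has a large algebraic degree. Linear corrections on a fixed face are also used by L. Ding et al. [5] to recover approximate primal solutions, and by Dostert, de Laat, and Moustrou [6] to obtain exact ones when the kernel can be recognized exactly. Kolmogorov, Naldi, and Zapata [10] describe an exact solution implicitly by a polynomial system. C. Ding [4] approximates the nearest complementary pair without regard to the equations. To our knowledge, the case between satisfying none of the equations and satisfying all of them has not been studied.

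In this paper, we ask how many equations a rounding procedure can keep. An SDO problem has $N=n(n+1)/2$ primal and dual equations in total, and a complementary pair is an exact optimal solution once the right hand sides of the violated equations are changed. Hence, we are asking how many of these $N$ numbers must be changed. In particular, can the rounded solution remain primal feasible?

Let $r=n_{\mathcal B}$ and $s=n_{\mathcal N}$ be the dimensions in the optimal partition, and let $t(k)=k(k+1)/2$. We consider procedures whose number of steps is bounded in terms of the dimensions. For each procedure, the following holds for almost every problem which it rounds and all sufficiently small gaps.

- A strongly polynomial procedure keeps $t(r)$ primal and $t(s)$ dual equations, that is, all but $rs$ equations.
- No procedure built from arithmetic operations, comparisons, and symmetric eigenvalue decompositions of any order keeps one more equation on either side. If the Cholesky factors of the central solution are supplied too, at least $rs-n-2$ equations are still violated.
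- A procedure which uses arithmetic operations, comparisons, and roots of polynomials of degree at most $n$ keeps at most $(r\ell+n)/2$ primal and $(s\ell+n)/2$ dual equations, where $\ell$ is the least prime above $n$.

On a dense set of rational problems, the last bound holds for all rational complementary pairs near the optimal solution, however they are computed.

Section 2 introduces the equations and the classes of procedures. Section 3 presents the rounding procedure. The two lower bounds are proved in Sections 4 and 5, and Section 6 discusses what remains open.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric matrices, with the trace inner product and the Frobenius norm. Let $N:=t(n)$ and $1\le m<N$. We consider

$$
(P)\quad \min\{\langle C,X\rangle \mid \langle A^i,X\rangle=b_i,\ i\le m,\ X\succeq0\},\qquad
(D)\quad \max\Big\{b^Ty \;\Big|\; \sum_{i\le m}y_iA^i+S=C,\ S\succeq0\Big\}.
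$$

To count the dual equations, we regard $A^1,\dots,A^m$ as part of a given basis $A=(A^1,\dots,A^N)$ of $\mathbb S^n$, with dual basis $G^1,\dots,G^N$. After shifting the objective by a constant, we have $C=\sum_{j>m}c_jA^j$. Eliminating $y$ leaves the *primal and dual equations*

$$
\langle A^i,X\rangle=b_i,\quad i=1,\dots,m,\qquad\qquad \langle G^j,S\rangle=c_j,\quad j=m+1,\dots,N. \tag{1}
$$

A *problem* is a triple $d=(A,b,c)$ for which (1) has a solution with $X,S\succ0$. The problems form an open subset of $\mathbb R^{N^2+N}$, and "almost every" refers to Lebesgue measure on it. Exchanging $(A,X,b)$ with $(G,S,c)$ interchanges the primal and dual equations, so it suffices to prove each lower bound on the primal side.

A pair $X,S\succeq0$ is *complementary* if $XS=0$. The optimal pairs are the complementary solutions of (1). Let $\mathcal B$ and $\mathcal N$ be the largest ranges of an optimal $X$ and an optimal $S$, with orthonormal bases $Q_{\mathcal B}$ and $Q_{\mathcal N}$. Together with $\mathcal T:=(\mathcal B+\mathcal N)^\perp$, they form the optimal partition. We write $r:=\dim\mathcal B$ and $s:=\dim\mathcal N$. We assume $b,c\neq0$, so that $r,s\ge1$.

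The central solution $(X(\mu),S(\mu))$ is the positive definite solution of (1) with $XS=\mu I$. For $\tau>1$, the neighborhood $\mathcal N_\kappa(\tau)$ consists of the positive definite solutions of (1) with $\lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)$. For such a pair, $\mu:=\langle X,S\rangle/n$. We denote the $i$th largest eigenvalue by $\lambda_{[i]}$. In estimates for $\mu\to0$, the constants may depend on the problem and on $\tau$.

**Theorem 1** (from Theorem 3 in [11])**.** *There are $\sigma,\gamma>0$ such that every $(X,S)\in\mathcal N_\kappa(\tau)$ with small $\mu$ satisfies*

$$
\lambda_{[r]}(X),\ \lambda_{[s]}(S)\ge\frac{\sigma}{n\tau},\qquad \lambda_{[r+1]}(X),\ \lambda_{[s+1]}(S)=O(\mu^\gamma).
$$

*If $\mathcal T=\{0\}$, then we may take $\gamma=1$.*

We use standard facts on semialgebraic sets from [3]. Part (i) of the next lemma is known, see [1, 14].

**Lemma 1.** *Almost every problem has the following properties.*

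*(i) The optimal pair $(X^*,S^*)$ is unique, $r+s=n$, and $m$ lies in Pataki's range $t(r)\le m\le N-t(s)$.*

*(ii) The leading $r\times r$ block of $X^*$ is nonsingular.*

*(iii) Any $t(r)$ of the matrices $Q_{\mathcal B}^TA^iQ_{\mathcal B}$ are linearly independent, and so are any $t(s)$ of the matrices $Q_{\mathcal N}^TG^jQ_{\mathcal N}$.*

*(iv) Let $Q_+:=[Q_{\mathcal B},e_n]$. Any $t(r+1)-1$ of the matrices $Q_+^TA^iQ_+$, together with $e_{r+1}e_{r+1}^T$, are linearly independent.*

*Proof.* The map $(X,S)\mapsto X-S$ is a semialgebraic bijection from the complementary pairs onto $\mathbb S^n$. Hence, the triples $(A,X,S)$ with $(X,S)$ complementary form a set of dimension $N^2+N$. Each triple determines, through (1), the data for which it is optimal. A semialgebraic set of triples of smaller dimension therefore accounts for a null set of problems.

This applies to the triples with $X-S$ singular. Among the other triples with $\operatorname{rank}X=r$, each of (ii)–(iv) fails only if $A$ and the range of $X$ satisfy a nontrivial algebraic condition. Thus, for almost every problem, all optimal pairs have $X+S\succ0$, and (ii)–(iv) hold.

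Suppose that $\langle A^i,Q_{\mathcal B}\Delta Q_{\mathcal B}^T\rangle=0$ for all $i\le m$ and some $\Delta\ne0$. Moving an optimal $X$ along $\pm Q_{\mathcal B}\Delta Q_{\mathcal B}^T$ until its rank drops would give an optimal pair with $X+S$ singular. So there is no such $\Delta$, which shows that $X^*$ is unique and $t(r)\le m$. The dual side is analogous. □

Next, we specify the procedures. For fixed $n,m,r,s$, a *procedure* is a finite decision tree with input $(A,b,c,X,S,\mu)$. Its nodes introduce real constants, perform the operations $+,-,\times,\div$, or branch on a sign. The tree may be arbitrarily large. Division by zero counts as failure. We distinguish three extensions.

- A *spectral procedure* may also compute the eigenvalues of any symmetric matrix, of any order, whose entries are available.
- A *factored spectral procedure* is a spectral procedure which also receives $\sqrt\mu$ and the Cholesky factors of $X$ and $S$.
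- An *algebraic procedure of degree $q$* may, instead, compute the real roots of any nonzero polynomial of degree at most $q$ whose coefficients are available.

The norm of a vector $x$ is the largest eigenvalue of $\left[\begin{smallmatrix}0&x^T\\x&0\end{smallmatrix}\right]$. Therefore, spectral procedures can compute orthonormal eigenvectors, as well as QR and singular value decompositions. They include the procedure of [11]. They have no general square root operation, but the factored ones can form $X^{1/2}$, $S^{1/2}$, and the exact step from the input to the boundary of the cone. Algebraic procedures of degree $n$ can take arbitrary square roots, and can factor or diagonalize any positive semidefinite $n\times n$ matrix which they compute.

A procedure *rounds* a problem if, for all small $\mu$, it maps the central solution to a complementary pair $(\tilde X,\tilde S)$ whose residual in (1) tends to zero with $\mu$. It *keeps* the equations which $(\tilde X,\tilde S)$ satisfies exactly. These may depend on the input.

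**Lemma 2.** *If a procedure rounds a problem with property (i), then $(\tilde X,\tilde S)\to(X^*,S^*)$. For small $\mu$, the ranks of $\tilde X$ and $\tilde S$ are $r$ and $s$.*

*Proof.* Let $\epsilon$ be the norm of the residual, and let $X^\circ,S^\circ\succ0$ solve (1). There is a solution $(X',S')$ of (1) within $O(\epsilon)$ of $(\tilde X,\tilde S)$. From $\langle X'-X^\circ,S'-S^\circ\rangle=0$ we get

$$
\langle\tilde X,S^\circ\rangle+\langle X^\circ,\tilde S\rangle=\langle X^\circ,S^\circ\rangle+O\big(\epsilon(1+\|\tilde X\|+\|\tilde S\|)\big).
$$

Hence, the output is bounded, and its limit points are optimal. Eventually the ranks are at least $r$ and $s$. By complementarity, their sum is at most $n$. □

## 3 A rounding procedure in rational arithmetic

As in [11], we fix two orthogonal subspaces and correct the solution within them. We obtain the subspaces by elimination, and we impose the selected equations as constraints. Neither genericity nor strict complementarity is needed for Theorem 2.

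**Algorithm 1** Rounding with prescribed equations

**Input**
- A pair $(X,S)\in\mathcal N_\kappa(\tau)$, the dimensions $r,s$, a set $\mathcal I$ of primal equations, and a set $\mathcal J$ of dual equations.

**Do**
- Factor $X=LDL^T$ by symmetric Gaussian elimination, always pivoting on the largest diagonal entry. Here $L$ is a row permutation of a unit lower triangular matrix. Let $F$ consist of the first $r$ columns of $L$.
- Factor $S$ in the same way, and let $H_0$ consist of the first $s$ columns of its factor. Set $H:=H_0-F(F^TF)^{-1}F^TH_0$.
- Among the matrices $FUF^T$, $U\in\mathbb S^r$, which satisfy the equations in $\mathcal I$, find the matrix $\tilde X$ nearest to $X$.
- Among the matrices $HVH^T$, $V\in\mathbb S^s$, which satisfy the equations in $\mathcal J$, find the matrix $\tilde S$ nearest to $S$.

**return** $(\tilde X,\tilde S)$.

The algorithm consists of a fixed number of matrix products and Gaussian eliminations. It is therefore strongly polynomial [7], and rational input gives rational output.

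**Theorem 2.** *Suppose that the matrices $Q_{\mathcal B}^TA^iQ_{\mathcal B}$, $i\in\mathcal I$, are linearly independent, and that so are $Q_{\mathcal N}^TG^jQ_{\mathcal N}$, $j\in\mathcal J$. For small $\mu$, Algorithm 1 returns a complementary pair of ranks $r$ and $s$ which satisfies the equations in $\mathcal I\cup\mathcal J$. Moreover,*

$$
\|\tilde X-X\|+\|\tilde S-S\|=O(\rho),\qquad \rho:=\lambda_{[r+1]}(X)+\lambda_{[s+1]}(S)+\|XS\|.
$$

*We have $\rho=O(\mu^{\gamma}+\sqrt\mu)$ in general, and $\rho=O(\mu^\gamma+\mu)$ for central solutions.*

*Proof.* By strict feasibility, $X$ and $S$ are bounded for $\mu\le1$. Since $\|X^{1/2}S^{1/2}\|^2=n\mu$, we have $\|XS\|=O(\sqrt\mu)$. The estimates for $\rho$ follow from Theorem 1.

The pivots are nonincreasing, and the entries of $L$ have absolute value at most 1. Thus, $\|L\|$ and $\|L^{-1}\|$ are bounded in terms of $n$, and the $i$th pivot is $\Theta(\lambda_{[i]}(X))$. Let $D_X$ and $D_S$ be the diagonal matrices of the first $r$ pivots of $X$ and the first $s$ pivots of $S$. All singular values of $F,H_0,D_X,D_S$ are $\Theta(1)$, and

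$$
X=FD_XF^T+O(\rho),\qquad S=H_0D_SH_0^T+O(\rho). \tag{2}
$$

Multiplying these relations gives $FD_X(F^TH_0)D_SH_0^T=O(\rho)$. Hence, $F^TH_0=O(\rho)$ and $H=H_0+O(\rho)$.

Consider the map $U\mapsto(\langle A^i,FUF^T\rangle)_{i\in\mathcal I}$. As $\mu\to0$, every limit point of $X$ is optimal. By (2), every limit point of $F$ then has range $\mathcal B$, and there the map is onto by hypothesis. By compactness, the map has a uniformly bounded right inverse for small $\mu$. So some $U=D_X+O(\rho)$ satisfies the equations in $\mathcal I$.

It follows that $\|\tilde X-X\|=O(\rho)$. By (2), the minimizer also has the form $U=D_X+O(\rho)$, and so it is positive definite. The same argument applies to $\tilde S$. Finally, $F^TH=0$ gives $\tilde X\tilde S=0$. □

Since $N-t(r)-t(s)=rs$ when $r+s=n$, Lemma 1 gives the following.

**Corollary 1.** *For almost every problem, Algorithm 1 rounds the problem and keeps any prescribed $t(r)$ primal and $t(s)$ dual equations for small $\mu$. It then violates at most $rs$ equations.*

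## 4 A lower bound for spectral procedures

One could hope to keep further equations by moving the two subspaces. We show that a spectral procedure cannot do so. Its output is an algebraic function of the input, all of whose branches are real at generic real inputs. We follow a positive semidefinite branch to a point where the kept equations have no positive semidefinite solution of rank $r$. The use of total reality to rule out a construction goes back to Hilbert's study of constructions with a ruler and a transferrer of segments [8]. Throughout this section, $r+s=n$.

### 4.1 Coordinates for central solutions

For $w=(A,U,Y,V,\mu)\in\mathbb R^\nu$, where $U\in\mathbb S^r$, $Y\in\mathbb R^{s\times r}$, $V\in\mathbb S^s$, and $\nu=N^2+N+1$, define

$$
M:=\begin{bmatrix}I&0\\Y&I\end{bmatrix},\qquad
X(w):=M\begin{bmatrix}U&0\\0&\mu V\end{bmatrix}M^T,\qquad
S(w):=M^{-T}\begin{bmatrix}\mu U^{-1}&0\\0&V^{-1}\end{bmatrix}M^{-1}. \tag{3}
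$$

Then $X(w)S(w)=\mu I$. Define $b(w)$ and $c(w)$ by (1). Note that $X(w)$ and $b(w)$ are polynomial in $w$.

Consider the open set where $A$ is a basis, $U,V\succ0$, and $\mu>0$. On this set, the rational map $w\mapsto(d,\mu)$ is a bijection onto the set of all problems with a positive parameter $\mu$. By invariance of domain, it is a homeomorphism. In terms of the blocks of the central solution, its inverse is

$$
U=X_{11},\qquad Y=X_{21}X_{11}^{-1},\qquad V=S_{22}^{-1}.
$$

Suppose that $d$ has properties (i) and (ii). Then $S^*_{22}$ is nonsingular too, because the range of $S^*$ is the kernel of $X^*$. As $\mu\to0$, the coordinates therefore converge to a point $w^*(d)$ of the hyperplane $\mathcal H:=\{\mu=0\}$, at which (3) gives $(X^*,S^*)$. The map $d\mapsto w^*(d)$ is semialgebraic and injective.

For factored procedures we use the coordinates $w=(A,R_1,Y,R_2,\eta)$ instead. Here $R_1,R_2$ are lower triangular, and we substitute

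$$
U=R_1R_1^T,\qquad V=R_2R_2^T,\qquad\mu=\eta^2
$$

in (3). The preceding statements remain true on the set where $\eta$ and the diagonals of $R_1,R_2$ are positive, with $\mathcal H:=\{\eta=0\}$. The Cholesky factor of $X$ is $R=M\operatorname{diag}(R_1,\eta R_2)$. That of $S$ is obtained from $\eta R^{-T}$ by the Gram–Schmidt process. In both cases, the entire input is thus computed from $w$ by spectral operations.

**Remark 1.** Every $m$ in Pataki's range occurs on an open set of problems with $n_{\mathcal B}=r$. Take a basis of coordinate matrices such that the primal equations prescribe the leading block and $m-t(r)$ entries of the off-diagonal block. At $U=I$, $V=I$, $Y=0$, $\mu=0$, the derivative of $(U,Y,V)\mapsto(b,c)$ is invertible. Hence, all nearby data have an optimal pair of ranks $r,s$. These data are strictly feasible, because they stay feasible under all small changes of $(b,c)$.

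### 4.2 Totally real families

Let $\mathbb P$ be the projective space of complex symmetric $n\times n$ matrices. A point of $\mathbb P$ is *real* if it has a real representative, and *positive* if it has a real positive semidefinite representative. The positive points form a compact set. For $\Gamma\subset\mathbb C^\nu\times\mathbb P$, let $\Gamma_w\subset\mathbb P$ denote the fiber over $w$.

We use the openness principle [12, (3.10)]: a regular map from an irreducible complex variety of dimension $\nu$ to $\mathbb C^\nu$ is open, in the Euclidean topology, at every point which is isolated in its fiber.

**Lemma 3.** *Let $\Gamma\subset\mathbb C^\nu\times\mathbb P$ be a closed irreducible variety of dimension $\nu$ which projects onto $\mathbb C^\nu$ and contains only matrices of rank at most $r$. Suppose that $\Gamma_w$ consists of real points for all real $w$ outside a proper algebraic set. Then there is an algebraic set $Z\subset\mathbb C^\nu$ of dimension at most $\nu-2$ with the following property.*

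*Let $\mathcal O\subset\mathbb R^\nu$ be open and connected, and suppose that no fiber over $\mathcal O$ contains a positive point of rank less than $r$. Then either every fiber over $\mathcal O\setminus Z$ contains a positive point, or none does.*

*Proof.* Let $Z$ be the set of $w$ for which $\Gamma_w$ is infinite. It is algebraic, since $\mathbb P$ is projective. Its preimage is a proper closed subset of $\Gamma$, with fibers of positive dimension. Hence, $\dim Z\le\nu-2$. The projection is open at every point over $\mathbb C^\nu\setminus Z$.

Every fiber over $\mathbb R^\nu\setminus Z$ consists of real points. Indeed, by openness, a nonreal point would give nonreal points in all nearby fibers, contrary to the hypothesis.

Let $\mathcal O_+$ be the set of $w\in\mathcal O\setminus Z$ whose fiber contains a positive point. By compactness, it is closed in $\mathcal O\setminus Z$. It is also open. To see this, take a positive point over $w\in\mathcal O_+$. It has exactly $r$ positive eigenvalues. By openness, the fibers over nearby real points contain nearby matrices. These are real, have $r$ positive eigenvalues, and have rank at most $r$, so they are positive.

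Finally, $\mathcal O\setminus Z$ is connected, because $Z\cap\mathbb R^\nu$ has codimension at least two. □

### 4.3 The lower bound

**Theorem 3.** *Fix a procedure. For almost every problem which it rounds, and for all sufficiently small $\mu$, the following holds.*

*(a) If the procedure is spectral, it keeps at most $t(r)$ primal and at most $t(s)$ dual equations. So it violates at least $rs$ equations.*

*(b) If the procedure is factored spectral, it keeps at most $t(r+1)$ primal and at most $t(s+1)$ dual equations. So it violates at least $rs-n-2$ equations.*

*Proof.* Let $k:=r$ in case (a) and $k:=r+1$ in case (b). Call a problem *bad* if it has the properties in Lemma 1, the procedure rounds it, and more than $t(k)$ primal equations are kept for arbitrarily small $\mu$. The bad problems form a semialgebraic set. We suppose that this set has an interior point and derive a contradiction. Note that then $t(k)<m<N$, so $k<n$.

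*Step 1: a single computation path.* The value at each node is a semialgebraic function of $(d,\mu)$. Hence, there is a nonzero polynomial $\Pi(d,\mu)$ off whose zero set the computed values are analytic, and the path, the set of kept equations, and the rank of $\tilde X$ are locally constant. After dividing by a power of $\mu$, we may assume $\Pi(d,0)\not\equiv0$.

Choose an open ball $\mathcal U$ of bad problems and $\mu_0>0$ such that $\Pi$ has no zero on $\mathcal U\times(0,\mu_0)$. On this set the procedure follows one path. It keeps a fixed set $\mathcal I$ of $t(k)+1$ primal equations, and $\operatorname{rank}\tilde X=r$ by Lemma 2. Let $\mathcal W\subset\mathbb R^\nu$ be the corresponding connected open set in the coordinates of Section 4.1.

Let $\Gamma$ be the Zariski closure of $\{(w,[\tilde X(w)])\mid w\in\mathcal W\}$ in $\mathbb C^\nu\times\mathbb P$. Since $\tilde X$ is analytic and semialgebraic on a connected open set, $\Gamma$ is irreducible of dimension $\nu$, and it projects onto $\mathbb C^\nu$. Every $(w,[X])\in\Gamma$ satisfies

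$$
\operatorname{rank}X\le r,\qquad b_j(w)\langle A^i,X\rangle=b_i(w)\langle A^j,X\rangle,\quad i,j\in\mathcal I. \tag{4}
$$

*Step 2: the fibers are real.* List as $z_1,z_2,\dots$ the values obtained when the input is computed from $w$ and the path is then followed. The Zariski closure $\Gamma'$ of the graph of $z$ over $\mathcal W$ is irreducible. On $\Gamma'$, each $z_i$ satisfies the polynomial relation which defines it from $w$ and the earlier values. For a division this relation is $z_iz_j=z_l$. For an eigenvalue it is $\det(z_iI-B)=0$, where $B$ is a symmetric matrix of earlier values.

Let $\Gamma''$ be the dense open subset of $\Gamma'$ on which all divisors and $\tilde X$ are nonzero. If a point of $\Gamma''$ has real $w$, then by induction all its coordinates are real, because a real symmetric matrix has only real eigenvalues. The image of $\Gamma''$ in $\Gamma$ is constructible and dense. Its complement therefore has dimension less than $\nu$, and projects into a proper algebraic subset of $\mathbb C^\nu$. Thus, Lemma 3 applies to $\Gamma$.

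*Step 3: the fibers over $\mathcal H$.* By Lemma 2, the closed set $\Gamma$ contains $(w^*(d),[X^*])$ for every $d\in\mathcal U$. The points $w^*(d)$ form a semialgebraic set of dimension $\nu-1$, which is Zariski dense in $\mathcal H$. Consequently,

$$
[X(w)]\in\Gamma_w\qquad\text{for all } w\in\mathcal H \text{ with } X(w)\ne0. \tag{5}
$$

*Step 4: a segment along which the positive points disappear.* Statements (4) and (5) are not restricted to points $w$ which come from a problem. Choose $t(k)$ of the matrices $A^i$, $i\in\mathcal I$, so that they read off the entries of the leading $k\times k$ block. Let the remaining one be $\operatorname{diag}(0,I_{n-k})$, and fix the other $A^i$ arbitrarily. For $0\le\theta\le1$, let $w_\theta$ have this $A$, $Y=0$, and

$$
U=I,\ V=I,\ \mu=-\theta\quad\text{in case (a)},\qquad R_1=I,\ R_2=I,\ \eta=\theta\quad\text{in case (b)}.
$$

In both cases $X(w_\theta)=\operatorname{diag}(I_r,\mu I_s)$.

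Let $X\succeq0$ represent a positive point of $\Gamma_{w_\theta}$. By (4), there is a scalar $\lambda$ such that the leading $k\times k$ block of $X$ is $\lambda$ times that of $X(w_\theta)$, and the trailing block of $X$ has trace $\lambda\mu(n-k)$. If $\lambda=0$, then $\operatorname{tr}X=0$, which is impossible. Since $\lambda$ is the first diagonal entry of $X$, we get $\lambda>0$, and hence $\operatorname{rank}X\ge r$.

For $\theta=1$ there is no such $X$ at all. In case (a) its trailing block would have negative trace, and in case (b) its rank would exceed $r$.

By compactness, the segment has a convex open neighborhood $\mathcal O$ over which there is no positive point of rank less than $r$. Likewise, the fibers near $w_1$ contain no positive point. On the other hand, $\mathcal H\setminus Z$ contains real points arbitrarily close to $w_0$, and their fibers contain a positive point by (5). This contradicts Lemma 3.

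Thus, the bad problems form a null set. The dual bounds follow by symmetry. □

Together with Corollary 1, part (a) answers our question.

**Corollary 2.** *Let $m$ lie in Pataki's range. The least number of violated equations with which a spectral procedure can round a set of problems of positive measure is exactly $rs$. Primal feasibility can be kept on such a set if and only if $m=t(r)$, and dual feasibility if and only if $m=N-t(s)$.*

## 5 A lower bound for procedures which extract roots

The argument of Section 4 breaks down for general square roots, whose branches need not stay real. We now give an obstruction which does not use real numbers. Let $\ell\ge n$ be an odd prime, and for $1\le r<n$ put

$$
h(r):=\begin{cases} r\ell/2, & r\text{ even},\\ (r-1)\ell/2+n, & r\text{ odd}.\end{cases}
$$

Note that $h(r)\le(r\ell+n)/2$.

### 5.1 Cyclic systems

The following construction is a valuation-theoretic counterpart of the rank-metric codes of Roth [15] and of their symmetric versions, see Schmidt [16].

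The *class* of a position $(\alpha,\beta)$ in an $n\times n$ matrix is the residue $j\in\{0,\dots,\ell-1\}$ of $\alpha+\beta$ modulo $\ell$. A class meets each row, each column, and the diagonal at most once. Let $h_j:=\lceil r/2\rceil$ if class $j$ meets the diagonal, and $h_j:=\lfloor r/2\rfloor$ otherwise. Then $\sum_jh_j=h(r)$.

Let $K$ be a field of characteristic zero with a discrete valuation $v:K^\times\to\mathbb Z$, and let $v(\pi)=1$. Consider $h(r)$ linear forms over $K$,

$$
f^{ji}(X)=\sum_{\alpha\le\beta}f^{ji}_{\alpha\beta}X_{\alpha\beta},\qquad 0\le j<\ell,\quad 1\le i\le h_j.
$$

We call them a *cyclic system* if the following two conditions hold.

1. $v(f^{ji}_{\alpha\beta})\ge(\alpha+\beta-j)/\ell$ for all indices.
2. For each $j$, form the matrix of the residues of $\pi^{-(\alpha+\beta-j)/\ell}f^{ji}_{\alpha\beta}$, with rows indexed by $i$ and columns by the positions $\alpha\le\beta$ of class $j$. Any $h_j$ or fewer of its columns are linearly independent.

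**Lemma 4.** *Let $K'$ be a finite extension of $K$. If a cyclic system annihilates a nonzero symmetric matrix $X$ over $K'$ of rank at most $r$, then $\ell$ divides $[K':K]$.*

*Proof.* The degree $[K':K]$ is the sum, over the extensions of $v$ to $K'$, of the ramification index times the residue degree [17, Chapter I, §4]. Suppose that it is not divisible by $\ell$. Then $v$ has an extension with values in $\frac1e\mathbb Z$, where $\ell\nmid e$. Let

$$
\omega:=\min_{\alpha,\beta}\Big(v(X_{\alpha\beta})+\frac{\alpha+\beta}{\ell}\Big),
$$

and let $\Sigma$ be the set of positions attaining the minimum. For two such positions, the values of $(\alpha+\beta)/\ell$ differ by an element of $\frac1e\mathbb Z$. Therefore, $\Sigma$ lies in one class $j$.

The positions in $\Sigma$ occupy distinct rows and distinct columns. In the minor of $X$ on these rows and columns, the product over $\Sigma$ is the unique term of least valuation. Hence, the minor is nonzero and $|\Sigma|\le r$. Moreover, $\Sigma$ is symmetric and contains at most one diagonal position. So it contains at least one and at most $h_j$ positions with $\alpha\le\beta$.

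Every term of $f^{ji}(X)$ has valuation at least $\omega-j/\ell$, and the inequality is strict outside $\Sigma$. For $(\alpha,\beta)\in\Sigma$, the element $\pi^{(\alpha+\beta-j)/\ell}X_{\alpha\beta}$ has valuation exactly $\omega-j/\ell$. Divide the equations $f^{ji}(X)=0$, $1\le i\le h_j$, by one of these elements and take residues. We obtain a nontrivial linear relation among at most $h_j$ columns, contrary to condition 2. □

### 5.2 Generic data

**Theorem 4.** *Let the entries of $(A,b,c)$ be algebraically independent over a field $\Bbbk\subset\mathbb R$. Let $K$ be generated over $\Bbbk$ by the data, or by the data and one central solution with $\mu\in\Bbbk$. Suppose that a nonzero symmetric matrix of rank at most $r$, with entries in a finite extension $K'$ of $K$, satisfies more than $h(r)$ primal equations, or more than $h(r)$ dual equations. Then $\ell$ divides $[K':K]$.*

*Proof.* In the first case $K=\Bbbk(A,b,c)$. In the second case $K=\Bbbk(A,X(\mu))$, which is generated by $A$, $b$, and the numbers $\langle A^j,X(\mu)\rangle$ for $j>m$. These are $N^2+N$ generators of a field of transcendence degree at least $N^2+N$. In both cases, $K$ is thus a rational function field whose variables include the entries of $A$ and $b$.

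Suppose that the matrix satisfies the primal equation $i_0$ and $h(r)$ further primal equations $i\in\mathcal I$. It is then annihilated by the forms

$$
X\mapsto\Big\langle A^i-\frac{b_i}{b_{i_0}}A^{i_0},X\Big\rangle,\qquad i\in\mathcal I. \tag{6}
$$

Label these forms as $f^{ji}$, and put $\pi:=b_{i_0}$. In the list of variables of $K$, we may replace the entries of $A^i$, $i\in\mathcal I$, by the elements $\pi^{-\lceil(\alpha+\beta-j)/\ell\rceil}f^{ji}_{\alpha\beta}$, since this substitution is invertible.

Let $K_0$ be the field generated by all the resulting variables except $\pi$. Give $K=K_0(\pi)$ the $\pi$-adic valuation. Condition 1 holds by construction. Condition 2 holds because the residues in question are independent variables. Now Lemma 4 applies. The dual case is symmetric. □

**Corollary 3.** *Fix an algebraic procedure of degree $q<\ell$. For almost every problem which it rounds, and for all sufficiently small $\mu$, it keeps at most $h(r)$ primal and at most $h(s)$ dual equations.*

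*Proof.* Let $\Bbbk$ be generated by the constants of the procedure. This field is countable, so almost every problem has algebraically independent data over it. For rational $\mu$, the output lies in a tower of extensions of $K$ of degrees at most $q$. The degree of such a tower is not divisible by $\ell$. By Lemma 2 and Theorem 4, the bounds hold for small rational $\mu$. By semialgebraicity, the set of kept equations is constant for all small $\mu$. □

For rational $\mu$, this proof needs no bound on the number of steps. At the upper end $m=t(r)+rs$ of Pataki's range, the number of violated equations is at least

$$
m-h(r)\ \ge\ \tfrac12\big(rs-r(\ell-n-1)-n\big).
$$

For $q=n$ we take the least prime $\ell>n$, so that $\ell-n=o(n)$ by the prime number theorem. If $r$ and $s$ are both proportional to $n$, the bound is $(\frac12-o(1))rs$. The lower end of the range is symmetric.

The next result shows that roots do help. It is a local form of the rank reduction step of Barvinok [2] and Pataki [14].

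**Proposition 1.** *An algebraic procedure of degree $r+1$ rounds almost every problem with $n_{\mathcal B}=r$, and keeps $\min\{m,t(r+1)-1\}$ primal and $t(s)$ dual equations for small $\mu$. If $s=2$ and $n+1$ is prime, then this number of primal equations is optimal for algebraic procedures of degree $n$, in the sense of Corollary 3.*

*Proof.* We use the notation of Theorem 2, where now $\rho=O(\mu)$. Let $F_+:=[F,e_n]$. By Lemma 1(iv) and the compactness argument in that proof, two least norm problems give $U_0,\Delta\in\mathbb S^{r+1}$ with the following properties. The matrix $F_+(U_0+\theta\Delta)F_+^T$ satisfies the selected primal equations for every $\theta$, and

$$
U_0=\operatorname{diag}(D_X,0)+O(\mu),\qquad\Delta=O(1),\qquad\Delta_{r+1,r+1}=1.
$$

The polynomial $\varphi(\theta):=\det(U_0+\theta\Delta)$ has bounded coefficients, with $\varphi(0)=O(\mu)$ and $\varphi'(0)=\det D_X+O(\mu)$. Its real root nearest to zero is therefore $O(\mu)$. At this root, $U_0+\theta\Delta$ is singular and has $r$ positive eigenvalues. This gives $\tilde X\succeq0$ of rank $r$, whose range has a basis $F+O(\mu)$. We compute $\tilde S$ as in Algorithm 1, using this basis in place of $F$.

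If $s=2$ and $\ell=n+1$, then $r$ is even and $h(r)=r(r+3)/2=t(r+1)-1$. □

Let $\delta(m,n,s)$ be the algebraic degree of SDO. For generic data, it is the number of complex solutions of (1) and $XS=0$ with $\operatorname{rank}S=s$ and $\operatorname{rank}X=n-s$, see [13, Section 3].

**Corollary 4.** *An odd prime $\ell\ge n$ divides $\delta(m,n,s)$ whenever $m>h(n-s)$ or $N-m>h(s)$.*

*Proof.* The solutions split into Galois orbits over $\mathbb Q(A,b,c)$. By Theorem 4, the size of each orbit is divisible by $\ell$. □

**Remark 2.** For $n=6$, $s=4$, and $m=3,\dots,9$, Table 2 in [13] lists the degrees $35,\ 210,\ 672,\ 1400,\ 2040,\ 2100,\ 1470$. Corollary 4 gives divisibility by 7 for $m\ne7$. The remaining value $2040$ is not divisible by 7, so both thresholds are sharp here.

### 5.3 Rational data

For rational data, the same lemma gives a statement which does not refer to any model of computation.

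**Theorem 5.** *There is a dense set of problems with rational data which have the following property. For $1\le r<n$, no nonzero symmetric matrix of rank at most $r$ over a number field of degree prime to $\ell$ satisfies more than $h(r)$ primal equations, or more than $h(r)$ dual equations.*

*Proof.* Fix $r$, a set of $h(r)+1$ primal equations, and a prime $p\ge n$. The cyclic systems over $\mathbb Q_p$, with $\pi=p$, form an open set. This set is nonempty, because condition 2 can be met by Vandermonde matrices over $\mathbb F_p$. Hence, there is a nonempty open set of $p$-adic data for which $A$ is a basis, $b_{i_0}\neq0$, and the forms (6) are a cyclic system. For rational data in this set, Lemma 4 applies with $K=\mathbb Q$. The same holds for dual equations, since passing to the dual basis is a homeomorphism.

There are finitely many choices of $r$ and of the equations. Assign a different prime to each choice. By weak approximation, every nonempty open set of real problems contains rational data which lie in all the corresponding $p$-adic open sets. □

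Near a strictly complementary optimal pair, all complementary pairs have ranks $n_{\mathcal B}$ and $n_{\mathcal N}$. The exceptional set in Lemma 1 is semialgebraic and null, hence nowhere dense. Thus, on a dense set of rational problems, the bounds of Corollary 3 hold for every rational complementary pair near the optimal solution.

## 6 Concluding remarks

We showed that a spectral procedure must violate $n_{\mathcal B}n_{\mathcal N}$ equations on almost every SDO problem which it rounds, and that rational arithmetic suffices to attain this number. The number is the dimension of the Grassmannian in which $\mathcal B$ varies. For LO the possible partitions form a finite set, and no equation is lost.

The bounds of Theorem 3 and Corollary 3 concern almost every problem, including almost every choice of the directions $A^{m+1},\dots,A^N$ in which the objective may change. Structured problems, or special directions, may allow more equations to be kept. For algebraic procedures of degree $n$ our answer is partial. Corollary 3 forces no violation near the middle of Pataki's range. In general, the gap between the $t(r+1)-1$ equations of Proposition 1 and the upper bound $h(r)$ remains open.

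## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 77:111–128, 1997.

[2] A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13:189–202, 1995.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] C. Ding. A note on approximate projection onto the semidefinite complementarity set. arXiv:2611.29199, 2026.

[5] L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. arXiv:1902.03373, 2019.

[6] M. Dostert, D. de Laat, and P. Moustrou. Exact semidefinite programming bounds for packing problems. arXiv:2001.00256, 2020.

[7] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

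[8] D. Hilbert. *Grundlagen der Geometrie*. Teubner, 1899.

[9] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM Journal on Optimization*, 11(2):320–340, 2000.

[10] V. Kolmogorov, S. Naldi, and J. Zapata. Certifying solutions of degenerate semidefinite programs. arXiv:2405.13625, 2024.

[11] A. Mohammad-Nezhad and T. Terlaky. A rounding procedure for semidefinite optimization. ISE Technical Report 17T-009, Lehigh University, 2017.

[12] D. Mumford. *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[13] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Mathematical Programming*, 122:379–405, 2010.

[14] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358, 1998.

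[15] R. M. Roth. Maximum-rank array codes and their application to crisscross error correction. *IEEE Transactions on Information Theory*, 37(2):328–336, 1991.

[16] K.-U. Schmidt. Symmetric bilinear forms over finite fields with applications to coding theory. arXiv:1410.7184, 2014.

[17] J.-P. Serre. *Local Fields*. Springer, 1979.

[18] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57:325–335, 1992.
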